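\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{Random Directions Are Necessary: The Noise Threshold of\\ Deterministic Zeroth-Order Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

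\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a convex function of $d$ variables from values that carry an error of at most $\Delta$.
We prove that a deterministic algorithm can reach accuracy $\epsilon$ with polynomially many queries if and only if $\Delta\lesssim\epsilon/(d\min\{d,\kappa\})$, up to logarithmic factors.
Here $\kappa$ is the condition number of the problem, which may be Lipschitz, smooth, or smooth and strongly convex.
For Lipschitz functions, the threshold for $\Delta/\epsilon$ is the square of the known threshold for randomized algorithms.
In particular, there is a noise level at which finite differences along random directions need $\fO(d)$ queries, while every deterministic algorithm needs $\exp(\Omega(\sqrt d))$.
Our main upper bound comes from a \underline{p}arameter-free \underline{ro}bust \underline{se}arch method (PROSE) that only compares function values.
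The same threshold applies to randomized algorithms that are never allowed to err. At high accuracy we attain it with such an algorithm using a near-optimal $\tilde\fO(d^2)$ queries.
\end{abstract}

\section{Introduction}

Let $\X\subseteq\R^d$ be a convex body and let $f$ be a convex function. We want to solve
\begin{align}\label{prob}
\min_{x\in\X} f(x)\qquad\text{by querying a function $\tilde f$ with } |\tilde f-f|\le\Delta .
\end{align}
The error may come from finite-precision arithmetic, a truncated simulation, or an inner solver that is stopped early. Repeating a query does not average it out.

The standard zeroth-order methods take finite differences along random directions \cite{flaxman,duchi,nesterov,shamir}.
For an $L$-Lipschitz function on a domain of diameter $D$, they reach accuracy $\epsilon$ with $\fO(d\kappa)$ queries, where $\kappa=L^2D^2/\epsilon^2$.
Ren and Luo \cite{poem} obtained this rate, up to logarithms, without tuning. Their method POEM keeps the smoothing parameter large for the sake of numerical stability, although it is analyzed for exact values.
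The stability available to randomized methods is understood. With polynomially many queries, the largest tolerable noise is
\begin{align}\label{eq:rand}
\frac{\Delta}{\epsilon}=\tilde\Theta\bigg(\frac1{\sqrt{d\min\{d,\kappa\}}}\bigg),
\end{align}
by the results of Belloni et al.\ \cite{belloni} and Risteski and Li \cite{risteski}; see also \cite{singer,gasnikov}.

It is less clear what the randomness contributes.
Comparisons of particular gradient estimators tend to favor deterministic differences \cite{berahas,scheinberg}.
Deterministic methods with polynomial complexity exist \cite{ny,gls,protasov}. With exact values and high accuracy, Protasov's $\tilde\fO(d^2)$ queries are near-optimal even among randomized algorithms \cite{kerger,zhang}.
Large gaps between randomized and deterministic algorithms are known for volume computation \cite{barany,dfk} and for nonsmooth nonconvex optimization \cite{jordan,kornowski}.
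We are not aware of an earlier superpolynomial gap for Lipschitz convex minimization, or of a deterministic counterpart of (\ref{eq:rand}).

This paper provides both. We show that the threshold for deterministic algorithms is
\begin{align}\label{eq:det}
\frac{\Delta}{\epsilon}=\tilde\Theta\bigg(\frac1{d\min\{d,\kappa\}}\bigg).
\end{align}
So a deterministic method needs twice as many correct digits beyond the target accuracy as a randomized one.
The formula also holds for smooth problems and for smooth strongly convex problems, with the corresponding $\kappa$.
At a noise level where random directions keep their usual rate, the deterministic complexity is $\exp(\Theta(\sqrt d))$ (Corollary~\ref{cor}).
Our main upper bound is given by PROSE, which is told neither $L$, $\epsilon$ nor $\Delta$.
The lower bound also applies to \emph{certified} algorithms, which may use randomness but must always be correct. For them we attain the optimal noise level and the optimal number of queries together at high accuracy, up to logarithms.
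Table~\ref{table} summarizes the Lipschitz case.

\begin{table}[t]
\centering
\caption{Noise tolerance and query complexity for Problem (\ref{prob}) with $L=D=1$. Constants and logarithms are omitted. The last two rows give the largest noise that can be tolerated with polynomially many queries.}\label{table}
\smallskip
\begin{tabular}{llcc}
\toprule
Method & Type & Noise $\Delta$ & Queries\\
\midrule
Two-point method \cite{shamir,gasnikov} & randomized & $\epsilon^2/\sqrt d$ & $d/\epsilon^2$\\
POEM \cite{poem} & randomized & exact values & $d/\epsilon^2$\\
Simulated annealing \cite{belloni} & randomized & $\epsilon/d$ & $d^{4.5}$\\
Lee, Sidford and Vempala \cite{lsv} & randomized & $\mathrm{poly}(\epsilon/d)$ & $d^2$\\
Protasov \cite{protasov} & deterministic & exact values & $d^2$\\
PROSE (Theorem \ref{thm:upper}) & deterministic & $\max\{\epsilon^3/d,\ \epsilon/d^2\}$ & $\min\{d^2/\epsilon^4,\ d^4\}$\\
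Theorem \ref{thm:cert} & certified & $\epsilon/d^2$ & $d^2$\\
\midrule
Limit \cite{risteski} & randomized & $\max\{\epsilon^2/\sqrt d,\ \epsilon/d\}$ & --\\
Limit (Theorem \ref{thm:lower}) & deterministic or certified & $\max\{\epsilon^3/d,\ \epsilon/d^2\}$ & --\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

We fix the model and recall two tools, one for randomized methods and one for cutting planes.

\subsection{Notation and Assumptions}

We write $\norm\cdot$ for the Euclidean norm, $\B$ for its closed unit ball, and $(a)_+=\max\{a,0\}$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. Constants in $\fO$, $\Omega$ and $\Theta$ are absolute, and a tilde hides logarithms. We count queries and do not count arithmetic.

\begin{assumption}\label{asm:f}
The known set $\X$ is compact and convex, with nonempty interior and diameter $D$. The function $f:\R^d\to\R$ is convex, and it is $L$-Lipschitz on $\X+D\B$.
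\end{assumption}

\begin{assumption}\label{asm:oracle}
A query $x\in\R^d$ returns $\tilde f(x)$, where $\tilde f$ is a fixed function with $|\tilde f-f|\le\Delta$.
\end{assumption}

Let $x_\star$ minimize $f$ over $\X$ and let $f_\star=f(x_\star)$. A point $x\in\X$ is \emph{$\epsilon$-suboptimal} if $f(x)\le f_\star+\epsilon$. We take $0<\epsilon\le LD$ and put $\iota=\log(16dLD/\epsilon)$.

\begin{definition}\label{def:class}
We consider three classes of problems and their condition numbers.
\begin{enumerate}
\item[(a)] The function $f$ satisfies Assumption \ref{asm:f}, and $\kappa=L^2D^2/\epsilon^2$.
\item[(b)] The function $f$ is convex and $\beta$-smooth with $\nabla f(x_\star)=0$, and $\kappa=\beta D^2/\epsilon$.
\item[(c)] In addition to (b), $f$ is $\alpha$-strongly convex with $\alpha\ge4\epsilon/D^2$, and $\kappa=\beta/\alpha$.
\end{enumerate}
In classes (b) and (c), Assumption \ref{asm:f} holds with $L=2\beta D$.
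\end{definition}

\begin{definition}
A randomized algorithm is \emph{certified} for a class if, for every admissible pair $(f,\tilde f)$ and every realization of its random choices on which it halts, its output is $\epsilon$-suboptimal.
\end{definition}

\subsection{Randomized Smoothing}

The two-point method is projected SGD with the estimator $\frac d{2\mu}(\tilde f(x+\mu v)-\tilde f(x-\mu v))v$, where $v$ is uniform on the unit sphere. The following guarantee is known \cite{shamir,gasnikov}; Appendix \ref{apx:basic} recalls the argument.

\begin{lemma}\label{lem:two}
Under Assumptions \ref{asm:f} and \ref{asm:oracle} with $\Delta\le\epsilon^2/(16\sqrt d\,LD)$, the two-point method with $\mu=\epsilon/(4L)$ has expected error at most $\epsilon$ after $\fO(dL^2D^2/\epsilon^2)$ queries.
\end{lemma}

\subsection{Inscribed Ellipsoids}

The John ellipsoid of a convex body $\K$ is its inscribed ellipsoid of largest volume.

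\begin{lemma}[John's theorem; see \cite{ball}]\label{lem:john}
If the John ellipsoid of $\K$ is $\B$, then $\K\subseteq d\B$. Moreover, there are finitely many unit vectors $a_j\in\partial\K$, called contact points, and weights $c_j>0$ such that
\[
\sum_jc_ja_ja_j^\top=I,\qquad\sum_jc_ja_j=0,\qquad\sum_jc_j=d,\qquad\ip{a_j}u\le1\ \text{ for all }u\in\K .
\]
\end{lemma}

A polytope has at most one contact point on each facet. For $u\in\K$ we have $-u=\sum_jc_j(1-\ip{a_j}u)a_j$, and these coefficients are nonnegative and sum to $d$. Hence
\begin{align}\label{eq:hull}
\K\subseteq\conv\{\pm d\,a_j\}.
\end{align}
We also use a shallow-cut form of the method of inscribed ellipsoids \cite{tke}, proved in Appendix \ref{apx:basic}.

\begin{lemma}\label{lem:shrink}
If the John ellipsoid of $\K$ is $\B$ and $\norm e=1$, then every ellipsoid in $\{u\in\K:\ip eu\le1/2\}$ has volume at most $\exp(-1/100)\operatorname{vol}(\B)$.
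\end{lemma}

\section{Parameter-Free Deterministic Zeroth-Order Optimization}

A deterministic method cannot rely on chance to avoid the kinks of $f$. Instead, we look for a point where a level set has a known normal. If $y$ maximizes a convex function over a ball centered at the origin, then $y/\norm y$ is such a normal.

Algorithm \ref{alg:search} finds a point that is good enough for this purpose. It takes a radius $r$ and a finite symmetric set $V$ of nonzero vectors. Each trial point moves sideways along a vector of $V$ and slightly inward. The search accepts a trial point if the observed value increases, and it doubles $y$ whenever $y$ has drifted halfway to the center. By convexity, each doubling nearly doubles the excess over the value at the center, so there can only be few doublings. Moving an apex until its neighbors have smaller values goes back to Yudin and Nemirovski \cite{ny,gls}. The noise tolerance here comes from the shape of the trial steps and from the choice of $V$.

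\begin{algorithm}[ht]
\caption{$\textsc{Search}(\tilde\psi,V,r)$}\label{alg:search}
\begin{algorithmic}[1]
\State $\Lambda=\max_{v\in V}\norm v$, \quad $\eta=r^2/(8\Lambda^2)$
\State $y\gets$ a maximizer of $\tilde\psi$ over $\{rv/\norm v:v\in V\}$
\Loop
\State $e=y/\norm y$, \quad $y_v=(1-\eta)y+\eta(v-\ip ev e)$ for $v\in V$
\State \textbf{if} $\tilde\psi(y_v)\le\tilde\psi(y)$ for all $v\in V$ \textbf{then return} $e$
\State $y\gets$ a maximizer of $\tilde\psi$ over $\{y_v:v\in V\}$
\State \textbf{if} $\norm y<r/2$ \textbf{then} $y\gets2y$
\EndLoop
\end{algorithmic}
\end{algorithm}

PROSE (Algorithm \ref{alg:prose}) uses the returned directions in two loops. Loop I is a normalized descent method, and it is the more stable one when $\kappa\le d$. Loop II is a cutting-plane method that searches along the contact points of its current polytope. By (\ref{eq:hull}), these directions cover the polytope at length $d$, whereas covering $d\B$ by coordinate directions would need length $d^{3/2}$.

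\begin{algorithm}[ht]
\caption{PROSE}\label{alg:prose}
\begin{algorithmic}[1]
\State \textbf{Input:} $\X$. Run Loops I and II, alternating their queries, until interrupted.
\State \textbf{Loop I.} Take $x_1\in\X$, and let $V$ consist of the $2d$ signed coordinate vectors of length $2D\sqrt d$.
\For{$t=1,2,\dots$}
\State Record $(x_t,\tilde f(x_t))$ and set $r_t=D/\sqrt t$
\State $e_t=\textsc{Search}(\tilde f(x_t+\cdot\,),V,r_t)$
\State $x_{t+1}=$ the Euclidean projection of $x_t-r_te_t$ onto $\X$
\EndFor
\State \textbf{Loop II.} Let $z+A\B$ be the John ellipsoid of $\X$, and set $\K_0=z+A[-d,d]^d$.
\For{$t=0,1,\dots$}
\State Let $z_t+A_t\B$ be the John ellipsoid of $\K_t$, and let $a_j$ be the contact points of $A_t^{-1}(\K_t-z_t)$
\If{$z_t+\frac14A_t\B\subseteq\X$}
\State Record $(z_t,\tilde f(z_t))$ and set $e_t=\textsc{Search}(\tilde f(z_t+A_t\,\cdot\,),\{\pm d\,a_j\},1/4)$
\Else
\State Take a unit vector $e_t$ with $\ip{e_t}{A_t^{-1}(x-z_t)}\le1/4$ on $\X$ \Comment{charged as one query}
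\EndIf
\State $\K_{t+1}=\{x\in\K_t:\ip{e_t}{A_t^{-1}(x-z_t)}\le1/2\}$
\EndFor
\State \textbf{Output:} the recorded point with the smallest value of $\tilde f$
\end{algorithmic}
\end{algorithm}

\section{The Complexity Analysis}\label{sec:upper}

We now bound the noise that PROSE tolerates. Appendix \ref{apx:upper} contains the proofs for this section.

The first lemma says that \textsc{Search} returns a valid shallow cut when the noise is of order $(r/\Lambda)^2$ times the available improvement.

\begin{lemma}\label{lem:search}
Let $\psi:\R^d\to\R$ be convex with $|\tilde\psi-\psi|\le\Delta$, let $0<r\le\Lambda$, and let $\epsilon'>0$. Suppose that
\[
U=\{u\in\conv V:\psi(u)\le\psi(0)-\epsilon'\}\ne\emptyset\qquad\text{and}\qquad\Delta\le\frac{\epsilon'r^2}{32\Lambda^2}.
\]
Then $\textsc{Search}(\tilde\psi,V,r)$ returns a unit vector $e$ with $\ip eu<2r$ for all $u\in U$. It makes
\[
\fO\bigg(|V|\,\frac{\Lambda^2}{r^2}\Big(1+\log\frac{\omega\Lambda}{\epsilon'r}\Big)\bigg)
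\]
queries, all in $r\B$, where $\omega=\max_{r\B}\psi-\psi(0)$.
\end{lemma}

If $U$ is empty, the search need not stop. This will be harmless, because in that case its center is nearly optimal and has already been recorded.

Let $\varrho$ be the largest number in $(0,D]$ such that $f\le f_\star+\epsilon/4$ on $x_\star+\varrho\B$, and define $\kappa_\epsilon=D^2/\varrho^2$. We have $\kappa_\epsilon\le16\kappa$ in class (a) and $\kappa_\epsilon\le2\kappa$ in class (b). We analyze Loop I for a general set $V$, which will be useful for large budgets.

\begin{proposition}\label{prop:one}
Under Assumptions \ref{asm:f} and \ref{asm:oracle}, run Loop I with a symmetric set $V$ such that $2D\B\subseteq\conv V$ and $\Lambda\le4D\sqrt d$. If $\Delta\le2^{-12}\epsilon D^2/(\kappa_\epsilon\Lambda^2)$, then it records an $(\epsilon/2)$-suboptimal point within $\fO(|V|\kappa_\epsilon^2\,\iota\,\Lambda^2/D^2)$ queries.
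\end{proposition}

\begin{proposition}\label{prop:two}
Under Assumptions \ref{asm:f} and \ref{asm:oracle} with $\Delta\le2^{-11}\epsilon/d^2$, Loop II records an $(\epsilon/2)$-suboptimal point within $\fO(d^4\iota^3)$ queries. All of its queries lie in $\X$.
\end{proposition}

Together, the two propositions give the upper bound.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{asm:f} and \ref{asm:oracle}, let $\epsilon\in(0,LD]$ be any accuracy such that
\[
\Delta\le\frac{2^{-14}\,\epsilon}{d\min\{d,\kappa_\epsilon\}}.
\]
Then the output of PROSE is $\epsilon$-suboptimal at every time after $\fO(d^2\min\{d,\kappa_\epsilon\}^2\iota^3)$ queries.
\end{theorem}

This proves the positive half of (\ref{eq:det}) for classes (a) and (b), and for class (c) when $\kappa\ge d$. The remaining case is covered by the classical analysis of forward differences (see, e.g., \cite{bbn}), which we recall in Appendix \ref{apx:basic}.

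\begin{lemma}\label{lem:fd}
In class (c) with $\Delta\le\epsilon/(32d\kappa)$, projected gradient descent with forward differences finds an $\epsilon$-suboptimal point with $\fO(d\kappa\iota)$ queries.
\end{lemma}

\begin{remark}
Suppose that $\X$ is unbounded and $f$ is $L$-Lipschitz on $\R^d$. Fix $x_0\in\X$, and for each $j\in\mathbb Z$ run PROSE on $\X\cap(x_0+2^j\B)$ with a share of the queries proportional to $(1+|j|)^{-2}$. If $s_0=\norm{x_0-x_\star}>0$, Theorem \ref{thm:upper} applies to the copy $j=\lceil\log_2s_0\rceil$, which has $D\le4s_0$. Not knowing $s_0$ therefore costs a factor $\fO(1+\log^2s_0)$ in queries.
\end{remark}

\section{The Lower Bound}\label{sec:lower}

We next show that no deterministic method tolerates much more noise. The proofs are in Appendix \ref{apx:lower}.

For $\rho>0$, let $H$ be the Huber function, given by $H(x)=\norm x^2/(2\rho)$ for $\norm x\le\rho$ and $H(x)=\norm x-\rho/2$ otherwise. We answer every query with $H$. Afterwards we choose a unit vector $w$ that has correlation at most $\theta\approx d^{-1/2}$ with every difference of two queries. We then tilt the tangent planes at the queries near the origin by a slope of order $b$ along $w$.

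At distance $t$ from its base point, a tilted plane rises by at most $b\theta t$ at another query, while the curvature of $H$ leaves a margin of order $t^2/\rho$. The net excess is of order $\rho b^2\theta^2$. Lower bounds against randomized algorithms \cite{singer,risteski} also hide a direction, but they pay the first power of $\theta$. We pay only its square because the planes are anchored at the queries, which is possible against a deterministic algorithm. The next lemma carries this out with a smooth function, in the manner of convex interpolation \cite{taylor}.

\begin{lemma}\label{lem:hide}
Let $\tau,\theta\in(0,1/40]$, $\nu=\max\{\tau,\theta\}$ and $\rho=128\tau$. Let $Q\subseteq\R^d$ be finite, and let $w$ be a unit vector with
\begin{align}\label{eq:orth}
|\ip w{p-q}|\le\theta\norm{p-q}\qquad\text{for all }p,q\in Q\cup\{0\}.
\end{align}
Then there is a convex, $1$-Lipschitz and $\frac1{16\tau}$-smooth function $G$ on $\R^d$ such that
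\[
H\le G\le H+2^{15}\tau\theta^2\nu^2\ \text{ on }Q,\qquad\text{and}\qquad\min_{\R^d}G=G(\tau w/\nu)=-2\tau .
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $\X$ be a Euclidean ball, and take any class in Definition \ref{def:class} with $\kappa\ge6400$. Suppose that $2\le T\le\exp(d/12800)$ and
\[
\Delta\ge2^{21}\,\epsilon\,\frac{\log T}d\,\max\Big\{\frac1\kappa,\frac{\log T}d\Big\}.
\]
Then, for every deterministic algorithm with at most $T$ queries, there is an admissible pair $(f,\tilde f)$ on which its output $\hat x$ satisfies $f(\hat x)-f_\star\ge3\epsilon/2$. Moreover, there is one admissible pair on which no certified algorithm ever halts within $T$ queries.
\end{theorem}

This completes the proof of (\ref{eq:det}). For class (c) with $\kappa\le d$, it shows that the familiar error floor $d\kappa\Delta$ of forward differences is optimal, up to logarithms, among all deterministic methods with polynomially many queries.

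At the noise level of Lemma \ref{lem:two}, we can determine the deterministic complexity up to a constant in the exponent.

\begin{corollary}\label{cor}
Consider class (a) with $\X=\B$ and $L=1$. Let $d$ be sufficiently large, let $d^{-1/6}\le\epsilon\le1/40$, and let $\Delta=\epsilon^2/(32\sqrt d)$.
\begin{enumerate}
\item[(i)] The two-point method has expected error at most $\epsilon$ after $\fO(d/\epsilon^2)$ queries.
\item[(ii)] The deterministic query complexity is $\exp(\Theta(\sqrt d/\epsilon))$.
\item[(iii)] Any algorithm that uses $n$ random bits and $T$ queries, and succeeds with positive probability on every instance, has $n+\log T=\Omega(\sqrt d/\epsilon)$.
\end{enumerate}
\end{corollary}

Thus, in the worst case, random directions cannot be replaced by a fixed design, a quasi-random sequence, or a generator with a short seed. Applying Lemma \ref{lem:two} and Theorem \ref{thm:lower} to class (c), with $\alpha,\beta,D,\epsilon$ held fixed, shows that the gap between $\fO(d)$ and $\exp(\Omega(\sqrt d))$ already occurs at a constant condition number.

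\section{Results for Certified Algorithms}\label{sec:cert}

By Theorem \ref{thm:lower}, randomness does not improve the noise tolerance of an algorithm that must never err. It does let us reach that tolerance with a near-optimal number of queries. The proofs are in Appendix \ref{apx:cert}.

We replace \textsc{Search} by finite differences at a random base point, as in Lee, Sidford and Vempala \cite{lsv}. We take forward differences along the contact points. Their errors have one sign, and the inequality $\ip{a_j}u\le1$ bounds their total effect by a sum of second differences. That sum is observed, so every cut can be verified before it is used. To keep the sum under control where $f$ grows quickly, we first apply a radial transformation similar to Renegar's \cite{renegar}.

\begin{lemma}\label{lem:cert}
Let $\K$ be a polytope with $N$ facets and John ellipsoid $\B$. Let $\psi:\R^d\to\R$ be convex with $|\tilde\psi-\psi|\le2^{-47}\epsilon'/d^2$, and put $\omega=\max_{\B/4}\psi-\psi(0)$. There is a randomized procedure that, given $\K$ and $\epsilon'$, queries only in $\B/4$ and makes $\fO(N\log(d\log(4+\omega/\epsilon')))$ queries in expectation. Whenever it halts, it returns a unit vector $e$ such that $\ip eu\le1/2$ for every $u\in\K$ with $\psi(u)\le\psi(0)-\epsilon'$.
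\end{lemma}

\begin{theorem}\label{thm:cert}
Under Assumptions \ref{asm:f} and \ref{asm:oracle} with $\Delta\le2^{-49}\epsilon/d^2$, there is a certified algorithm that, given $\epsilon$ and $L$, queries only in $\X$ and makes $\fO(d^2\iota^2\log(d\iota))$ queries in expectation.
\end{theorem}

\begin{remark}
When $\kappa$ is at least a large constant times $d$ in class (a), both bounds are optimal up to logarithms. For the noise this is Theorem \ref{thm:lower}. For the queries, Zhang et al.\ \cite{zhang} show that in this regime a randomized algorithm querying in a Euclidean ball needs $\Omega(d^2/\log d)$ values to succeed with probability $1/2$, even if the values are exact.
\end{remark}

\section{Conclusion}

We determined, up to logarithmic factors, how much noise deterministic and certified zeroth-order methods can tolerate in convex optimization. For Lipschitz functions, the relative threshold is the square of the randomized one, and between the two thresholds random directions can save an exponential number of queries. A parameter-free method based on comparisons attains the deterministic threshold.

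Some questions remain. We do not know whether a deterministic method can attain the threshold with $\tilde\fO(d^2)$ queries, where PROSE uses $\tilde\fO(d^4)$. Our bounds on the noise differ by a factor $\log^2T$ when $\kappa\ge d$, and we have not optimized constants. The lower bound concerns arbitrary bounded errors, and the threshold for correctly rounded values may be different.

\appendix

\section{Some Basic Results}\label{apx:basic}

\begin{proof}[Proof of Lemma \ref{lem:two}]
Let $f_\mu(x)$ be the average of $f$ over $x+\mu\B$, so that $f\le f_\mu\le f+L\mu$ on $\X$. With exact values, the estimator has mean $\nabla f_\mu(x)$ and second moment $\fO(dL^2)$ \cite{shamir}. The errors add a term $(d\xi/\mu)v$ with $|\xi|\le\Delta$. Its norm is at most $\sqrt dL$. Since $\E|\ip v{x-x_\star}|\le D/\sqrt d$, its expected inner product with $x-x_\star$ has absolute value at most $\sqrt d\Delta D/\mu\le\epsilon/4$. The usual bound for projected SGD now gives the averaged iterate an expected error of at most $\fO(LD\sqrt{d/T})+\epsilon/4+L\mu$.
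\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shrink}]
Let $z+A\B\subseteq\K$, where $A$ is positive definite with eigenvalues $\lambda_i$, and suppose that $-\log\det A\le1/100$. The numbers $\delta_j=1-\ip{a_j}z-a_j^\top Aa_j$ are nonnegative, and $\sum_jc_j\delta_j=d-\tr A$. Therefore
\[
\sum_i(\lambda_i-1-\log\lambda_i)+\sum_jc_j\delta_j=-\log\det A\le\frac1{100}.
\]
All terms are nonnegative, so $\lambda_i\le3/2$ for each $i$. On this range $\lambda-1-\log\lambda\ge(\lambda-1)^2/3$, which gives $\norm{A-I}_F\le0.18$. Put $m_j=a_j^\top(A-I)a_j$. Then $z=\sum_jc_j\ip{a_j}za_j=-\sum_jc_j(\delta_j+m_j)a_j$. By the Cauchy--Schwarz inequality and $\sum_jc_ja_ja_j^\top=I$,
\[
\Big\|\sum_jc_jm_ja_j\Big\|^2\le\sum_jc_jm_j^2\le\sum_jc_j\norm{(A-I)a_j}^2=\norm{A-I}_F^2 .
\]
Hence $\norm z\le0.19$ and $\ip e{z+Ae}\ge1-0.18-0.19>1/2$. So the ellipsoid is not contained in the halfspace.
\end{proof}

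\begin{proof}[Proof of Lemma \ref{lem:fd}]
Let $\Delta_0=\epsilon/(32d\kappa)$. Forward differences with spacing $2\sqrt{\Delta_0/\beta}$ give a vector $\hat g$ with $\norm{\hat g-\nabla f(x)}^2\le4d\beta\Delta_0=\alpha\epsilon/8$. Let $x^+$ minimize $q(y)=f(x)+\ip{\hat g}{y-x}+\beta\norm{y-x}^2$ over $\X$. Smoothness, strong convexity and Young's inequality give
\[
f(x^+)\le q(x^+)+\frac\epsilon8,\qquad q(x^+)\le q(x_\star)-\beta\norm{x^+-x_\star}^2,\qquad q(x_\star)\le f_\star+\Big(\beta-\frac\alpha4\Big)\norm{x-x_\star}^2+\frac\epsilon8 .
\]
If $f(x^+)>f_\star+\epsilon/2$, it follows that $\beta\norm{x^+-x_\star}^2\le(1-\frac1{4\kappa})\beta\norm{x-x_\star}^2-\epsilon/4$. This can hold for only $\fO(\kappa\iota)$ consecutive steps. The iterate with the smallest observed value then has error at most $\epsilon/2+2\Delta\le\epsilon$.
\end{proof}

\section{The Proofs for Section \ref{sec:upper}}\label{apx:upper}

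\subsection{Proof of Lemma \ref{lem:search}}

\begin{proof}
Write $\phi=\psi-\psi(0)$. Convexity gives $\phi(\lambda y)\ge\lambda\phi(y)$ for $\lambda\ge1$. Note that $\eta\le1/8$ and $\Delta\le\eta\epsilon'/4$.

We first follow the norm of $y$. If $r/2\le\norm y\le r$, then $\eta\Lambda^2\le\norm y^2/2$. The two summands of $y_v$ are orthogonal, so
\[
(1-\eta)^2\norm y^2\le\norm{y_v}^2\le\big((1-\eta)^2+\eta/2\big)\norm y^2\le(1-\eta)\norm y^2 .
\]
Thus $r/2\le\norm y\le r$ at the start of every iteration, and all queries lie in $r\B$. The doublings divide the run into phases, and each phase has $\fO(1/\eta)$ iterations.

Next we count the phases. Take $u\in U$ and $g\in\partial\psi(0)$. Then $\ip g{-u}\ge\epsilon'$ and $-u\in\conv V$, so some $v\in V$ has $\ip gv\ge\epsilon'$. For this $v$ we have $\phi(rv/\norm v)\ge\epsilon'r/\Lambda\ge32\Delta$. The initial point therefore satisfies
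\[
\phi(y)\ge\frac{15}{16}\cdot\frac{\epsilon'r}\Lambda\ge30\Delta .
\]
Suppose a phase starts with $\phi(y)=s\ge30\Delta$. The observed value increases during the phase, so $\phi(y)\ge s-2\Delta$ throughout it. The next phase starts with $\phi(y)\ge2(s-2\Delta)\ge3s/2$. Hence $\phi(y)\ge0$ at all times, and there are $\fO(1+\log(\omega\Lambda/(\epsilon'r)))$ phases. This proves the query bound.

Finally, let $y$ be the last point, so that $\phi(y_v)\le\phi(y)+2\Delta$ for all $v\in V$. Take any $u\in\conv V$ with $\ip eu\ge2r$. Since $-u\in\conv V$, the point
\[
\bar y=(1-\eta)y-\eta(u-\ip eue)
\]
is a convex combination of the $y_v$, and $\phi(\bar y)\le\phi(y)+2\Delta$. Since $\ip eu\ge2\norm y$,
\[
\frac{\bar y+\eta u}{1+\eta}=\frac{(1-\eta)y+\eta\ip eue}{1+\eta}=\lambda y\qquad\text{for some }\lambda\ge1 .
\]
Consequently $(1+\eta)\phi(y)\le(1+\eta)\phi(\lambda y)\le\phi(y)+2\Delta+\eta\phi(u)$. This gives $\phi(u)\ge-2\Delta/\eta\ge-\epsilon'/2$, so $u\notin U$.
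\end{proof}

\subsection{Proof of Proposition \ref{prop:one}}

\begin{proof}
Let $N=\lceil31\kappa_\epsilon\rceil\le32\kappa_\epsilon$ and $\epsilon'=\epsilon/4$. For $t\le N$ we have $r_t\le\Lambda$ and $\Delta\le\epsilon'r_t^2/(32\Lambda^2)$.

Suppose that $f(x_t)>f_\star+\epsilon/2$. Every $x\in x_\star+\varrho\B$ has $\norm{x-x_t}\le2D$ and $f(x)\le f(x_t)-\epsilon'$. So Lemma \ref{lem:search} applies with $\omega\le Lr_t$, and the search costs $\fO(|V|N\iota\Lambda^2/D^2)$ queries. Taking $x=x_\star+\varrho e_t$ gives
\[
\ip{e_t}{x_t-x_\star}>\varrho-2r_t .
\]
Projection is nonexpansive, so $\ip{e_t}{x_t-x_\star}\le(\norm{x_t-x_\star}^2-\norm{x_{t+1}-x_\star}^2)/(2r_t)+r_t/2$. If none of $x_1,\dots,x_N$ were $(\epsilon/2)$-suboptimal, summing over $t$ would give
\[
N\varrho<\frac{D^2}{2r_N}+\frac52\sum_{t=1}^Nr_t\le\frac{11}2D\sqrt N .
\]
This means $N<30.25\,\kappa_\epsilon$, a contradiction. So such a point is recorded after fewer than $N$ searches.
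\end{proof}

\subsection{Proof of Proposition \ref{prop:two}}

\begin{proof}
If $z_t+\frac14A_t\B$ contains a point outside $\X$, separating that point from $\X$ gives the required vector $e_t$. Otherwise the search queries only points of $z_t+\frac14A_t\B\subseteq\X$.

Let $\X_\epsilon=x_\star+\frac\epsilon{4LD}(\X-x_\star)$. Then $\X_\epsilon\subseteq\X\subseteq\K_0$, and $f\le f_\star+\epsilon/4$ on $\X_\epsilon$. We claim that $\X_\epsilon\subseteq\K_t$ until an $(\epsilon/2)$-suboptimal point is recorded. A cut made without a search keeps all of $\X$. When there is a search, (\ref{eq:hull}) shows that Lemma \ref{lem:search} applies with $\epsilon'=\epsilon/4$, $r=1/4$, $\Lambda=d$ and $A_t^{-1}(\X_\epsilon-z_t)\subseteq U$. So this cut also keeps $\X_\epsilon$.

The John ellipsoid of $\K_0$ is $z+dA\B$, and $\X_\epsilon$ contains a translate of $\frac\epsilon{4LD}A\B$. By Lemma \ref{lem:shrink}, the inclusion $\X_\epsilon\subseteq\K_t$ forces
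\begin{align}\label{eq:iters}
t\le100\,d\log(4dLD/\epsilon).
\end{align}
Up to that time $\K_t$ has at most $2d+t=\fO(d\iota)$ facets, so $|V|=\fO(d\iota)$. Since $\omega\le LD$, each search costs $\fO(d^3\iota^2)$ queries. There are $\fO(d\iota)$ searches.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
If $\kappa_\epsilon\le d$, apply Proposition \ref{prop:one} with $|V|=2d$ and $\Lambda=2D\sqrt d$. Otherwise apply Proposition \ref{prop:two}. Alternating the loops doubles the number of queries. Once an $(\epsilon/2)$-suboptimal point has been recorded, the output has error at most $\epsilon/2+2\Delta\le\epsilon$.
\end{proof}

\section{The Proofs for Section \ref{sec:lower}}\label{apx:lower}

\subsection{Proof of Lemma \ref{lem:hide}}

\begin{proof}
Put $R=\tau/\nu$, $b=12\nu\le0.3$ and $\beta_0=8/\rho=1/(16\tau)$. For $q\in Q$, define
\[
a_q=\nabla H(q)=\frac q{\max\{\rho,\norm q\}},\quad b_q=b(1-2\norm{a_q})_+,\quad g_q=a_q-b_qw,\quad\ell_q(x)=H(q)+\ip{g_q}{x-q}.
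\]
If $b_q>0$, then $\norm q<\rho/2$. We also have
\begin{align}\label{eq:g}
\norm{g_q}\le1,\qquad\norm{g_p-g_q}\le2\norm{a_p-a_q},\qquad\frac{\norm{g_q}^2}{2\beta_0}\le\frac\rho8\big(\norm{a_q}^2+b_q^2\big).
\end{align}
Let
\[
M(x)=\max\bigg\{-2\tau,\ \max_{q\in Q}\Big(\ell_q(x)+\frac{\norm{g_q}^2}{2\beta_0}\Big)\bigg\},\qquad G(x)=\min_y\Big(M(y)+\frac{\beta_0}2\norm{x-y}^2\Big).
\]
As the Moreau envelope of a convex $1$-Lipschitz function, $G$ is convex, $1$-Lipschitz and $\beta_0$-smooth.

\emph{The values on $Q$.} Fix $p\in Q$. Keeping only the piece of $M$ indexed by $p$ gives $G(p)\ge\ell_p(p)=H(p)$. Choosing $y=p-g_p/\beta_0$ gives
\begin{align}\label{eq:Gp}
G(p)\le\max\bigg\{-2\tau+\frac{\norm{g_p}^2}{2\beta_0},\ \max_{q\in Q}\Big(\ell_q(p)+\frac{\norm{g_p-g_q}^2}{2\beta_0}\Big)\bigg\}.
\end{align}
The first term is at most $H(p)$, by (\ref{eq:g}) together with $H(p)\ge\rho\norm{a_p}^2/2$ and $\rho b^2/8\le2\tau$.

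For the other terms, let $t=\norm{p-q}$ and $J=H(p)-H(q)-\ip{a_q}{p-q}$. Since $H$ is convex and $(1/\rho)$-smooth, $J\ge\rho\norm{a_p-a_q}^2/2$. So (\ref{eq:g}) gives $\norm{g_p-g_q}^2/(2\beta_0)\le J/2$. With (\ref{eq:orth}) we obtain
\[
\ell_q(p)+\frac{\norm{g_p-g_q}^2}{2\beta_0}\le H(p)+b_q\theta t-\frac J2 .
\]
If $b_q=0$, this is at most $H(p)$. If $b_q>0$, then $H$ is quadratic on $q+(\rho/2)\B$. Hence $J=t^2/(2\rho)$ for $t\le\rho/2$, and by convexity $J\ge t/4$ for $t>\rho/2$. In the second case $b_q\theta t-J/2\le0$, because $b\theta\le1/8$. In the first case
\[
b_q\theta t-\frac{t^2}{4\rho}\le\rho b^2\theta^2\le2^{15}\tau\theta^2\nu^2 .
\]
By (\ref{eq:Gp}), this proves the bounds on $Q$.

\emph{The minimum.} Let $u=Rw$, fix $q\in Q$, and write $s=\norm{a_q}$. We have $H(q)-\ip{a_q}q=-\rho s^2/2$. By (\ref{eq:orth}), $R\ip{a_q}w\le R\theta\le\tau$ and $b_q\ip wq\le b_q\theta\rho/2$. Using (\ref{eq:g}),
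\[
\ell_q(u)+\frac{\norm{g_q}^2}{2\beta_0}\le\tau-\frac38\rho s^2-b_q\Big(R-\frac{\theta\rho}2-\frac{\rho b}8\Big).
\]
Since $\rho=128R\nu$, we have $\theta\rho/2+\rho b/8\le256R\nu^2\le R/2$. Since $bR=12\tau$, the right-hand side is at most
\[
\tau-48\tau s^2-6\tau(1-2s)_+\le-2\tau .
\]
The last inequality uses the second term when $s\ge1/4$ and the third when $s\le1/4$. Thus $M(u)=-2\tau=\min M$. As $\min M\le G\le M$, we conclude that $G(u)=-2\tau=\min G$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Center $\X$ at the origin. Put $\tau=2/\sqrt\kappa$ and $\theta=\sqrt{8\log T/d}$, which are both at most $1/40$. In classes (a) and (b), let $\lambda=D/2$ and $\chi=0$. In class (c), let $\lambda=\sqrt{\epsilon/\alpha}\le D/2$ and $\chi=1$. For a function $F$ on $\R^d$, define
\[
f_F(x)=\frac\epsilon\tau F(x/\lambda)+\frac{\chi\epsilon}2\norm{x/\lambda}^2 .
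\]
Suppose that $F$ is convex, $1$-Lipschitz and $\frac1{16\tau}$-smooth, with a global minimizer in $\B$. Then $f_F$ has a global minimizer in $\lambda\B\subseteq\X$. In class (a) it is $L$-Lipschitz. In class (b) it is $(\beta/16)$-smooth. In class (c) it is $\alpha$-strongly convex and $\alpha(1+\kappa/64)$-smooth. So $f_F$ belongs to the class in each case. This applies to $F=H$ with $\rho=128\tau$.

Run the algorithm with the oracle $f_H$. Let $Q$ consist of its queries and its output $\hat x$, each divided by $\lambda$. For a uniformly random unit vector $w$ and a fixed unit vector $v$, the probability that $|\ip wv|>\theta$ is at most $2\exp(-d\theta^2/2)=2T^{-4}$ \cite{ball}. The set $Q\cup\{0\}$ has at most $\binom{T+2}2$ pairs, and $(T+2)(T+1)<T^4$. Hence some $w$ satisfies (\ref{eq:orth}).

Take $G$ from Lemma \ref{lem:hide} and let $f=f_G$, which belongs to the class. On $\lambda Q$ we have
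\[
0\le f-f_H\le2^{15}\epsilon\,\theta^2\max\{\tau^2,\theta^2\}\le\Delta .
\]
Let $\tilde f(x)$ be the point of $[f(x)-\Delta,f(x)+\Delta]$ closest to $f_H(x)$. This oracle is admissible for $f$ and agrees with $f_H$ at every query, so the algorithm again outputs $\hat x$. But $f(\hat x)\ge f_H(\hat x)\ge0$, while $f_\star\le f(\lambda\tau w/\nu)\le-2\epsilon+\epsilon/2$.

For the last claim, use the pair $(f_H,f_H)$. If a certified algorithm halted on it within $T$ queries for some realization of its random choices, we could fix that realization and repeat the construction. The algorithm would then halt with a wrong answer on $(f,\tilde f)$, a contradiction.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}

\begin{proof}
Here $D=2$ and $\kappa=4/\epsilon^2\ge6400$. Part (i) is Lemma \ref{lem:two}.

Suppose that $\log T\le2^{-24}\sqrt d/\epsilon$. Since $\epsilon^3\ge d^{-1/2}$, we have $\log T/d\le2^{-24}\epsilon^2\le1/\kappa$, and the hypotheses of Theorem \ref{thm:lower} hold. So every deterministic algorithm with $T$ queries has error at least $3\epsilon/2$ on some instance. This gives the lower bound in (ii).

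For the upper bound, let $1\le k\le d$ and split the coordinates into $m=\lceil d/k\rceil$ blocks of size at most $k$. The unit sphere of each block has a symmetric $(1/2)$-net with at most $2\cdot5^k$ points, and the convex hull of the net contains the ball of radius $1/2$ in that block. Let $V$ be the union of the nets, multiplied by $\Lambda=4D\sqrt m$. The block norms of a vector in $2D\B$ sum to at most $2D\sqrt m$, so $2D\B\subseteq\conv V$. Also $\Lambda^2\le32D^2d/k$ and $\kappa_\epsilon\le64/\epsilon^2$. Proposition \ref{prop:one} therefore applies with $k=\lceil2^{18}\sqrt d/\epsilon\rceil$, which is at most $d$ for large $d$. It uses $5^k\,\mathrm{poly}(d)$ queries.

For (iii), run the algorithm on all $2^n$ seeds and keep the output with the smallest observed value. This is a deterministic algorithm with $2^n(T+1)$ queries and error at most $\epsilon+2\Delta<3\epsilon/2$. The lower bound above now applies.
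\end{proof}

\section{The Proofs for Section \ref{sec:cert}}\label{apx:cert}

\subsection{Proof of Lemma \ref{lem:cert}}

\begin{proof}
Let $\phi=(\psi-\psi(0))/\epsilon'$. We can evaluate $\phi$ with error at most $\delta=2^{-46}/d^2$. Let $(a_j,c_j)$ be as in Lemma \ref{lem:john}, with at most $N$ distinct contact points.

\emph{Step 1: the radial transformation.} Define
\[
\gamma(x)=\min\{s\ge1/2:\ \phi(x/s)+1/s\le1\}.
\]
The function $\Psi_x(\lambda)=\phi(\lambda x)+\lambda$ is convex and vanishes at $0$, so $\Psi_x(\lambda)/\lambda$ is nondecreasing. Hence every $s\ge\gamma(x)$ is feasible. The constraint can be written as $s\phi(x/s)+1-s\le0$, which is jointly convex in $(x,s)$. So $\gamma$ is convex. Also $\gamma(0)=1$, and
\begin{align}\label{eq:target}
\gamma(u/2)=1/2\qquad\text{whenever }\phi(u)\le-1 .
\end{align}
Let $p$ be the gauge of $\{\phi\le1\}$, which is finite and sublinear. A feasible $s$ has $\phi(x/s)\le1$. Conversely, if $s'>p(x)$, then $\phi(x/(1+s'))\le s'/(1+s')$, so $1+s'$ is feasible. Therefore
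\begin{align}\label{eq:gauge}
p\le\gamma\le1+p .
\end{align}
On $\B/4$ we have $p\le\max\{1,\omega/\epsilon'\}$.

\emph{Step 2: evaluating $\gamma$.} Say that $s\ge1/2$ passes if the observed value of $\phi(x/s)+1/s$ is at most $1$. By the monotonicity of $\Psi_x(\lambda)/\lambda$, passing implies $\gamma(x)\le(1+\delta)s$, and failing implies $\gamma(x)\ge(1-\delta)s$. Use the grid $s_i=(1+\delta)^i/2$. Either $s_0$ passes, or doubling and bisecting the index finds an $i$ such that $s_i$ fails and $s_{i+1}$ passes. In both cases we obtain numbers with
\[
\underline\gamma(x)\le\gamma(x)\le\overline\gamma(x)\le(1+4\delta)\underline\gamma(x).
\]
For $\norm x\le1/8$ this takes $\fO(\log(d\log(4+\omega/\epsilon')))$ queries, all in $\B/4$.

\emph{Step 3: the procedure.} Let $\sigma=2^{-8}/\sqrt d$ and $h=2^{-30}/d$. A trial draws $X=\sigma Z$ with $Z\sim\mathcal N(0,I)$, and it is rejected if $\norm X>1/16$. Otherwise compute
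\[
D_j^+=\frac{\overline\gamma(X+ha_j)-\underline\gamma(X)}h,\quad D_j^-=\frac{\underline\gamma(X)-\overline\gamma(X-ha_j)}h,\quad\hat g=\sum_jc_jD_j^+a_j,\quad W=\sum_jc_j(D_j^+-D_j^-).
\]
Accept the trial if $W<\underline\gamma(X)-1/2$. Repeat until a trial is accepted, and return $\hat g/\norm{\hat g}$, or any unit vector if $\hat g=0$.

\emph{Step 4: every accepted trial is correct.} Let $g\in\partial\gamma(X)$. Convexity gives $D_j^-\le\ip g{a_j}\le D_j^+$. Take $u\in\K$ with $\phi(u)\le-1$, and put $z=u/2-X$. Then $\ip{a_j}z\le1$ for every $j$, so
\[
\ip{\hat g-g}z=\sum_jc_j\big(D_j^+-\ip g{a_j}\big)\ip{a_j}z\le W .
\]
By (\ref{eq:target}), $\ip gz\le1/2-\gamma(X)$. Adding the two inequalities gives $\ip{\hat g}z<0$. Hence $\hat g\ne0$ and $\ip{\hat g}u<2\ip{\hat g}X\le\norm{\hat g}/2$.

\emph{Step 5: $\gamma(X)$ is often large.} Let $m=1+\E p(X)$, and let $l$ be the Lipschitz constant of $p$. There is a vector $g_0$ of norm $l$ with $p\ge\ip{g_0}{\cdot}_+$, so $\E p(X)\ge\sigma l/\sqrt{2\pi}$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}p(X)\le\sigma^2l^2$. Hence $\E(1+p(X))^2\le8m^2$. We claim that
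\begin{align}\label{eq:large}
\mathbb P\big(\gamma(X)-1/2\ge m/8\big)\ge1/32 .
\end{align}
If $m\ge4$, the Paley--Zygmund inequality gives $1+p(X)\ge m/2$ with probability at least $1/32$, and the claim follows from (\ref{eq:gauge}). If $m<4$, it follows from $\gamma(X)+\gamma(-X)\ge2\gamma(0)=2$ and symmetry. On the event in (\ref{eq:large}) we have $\underline\gamma(X)-1/2\ge(1-4\delta)m/8-2\delta\ge m/16$.

\emph{Step 6: $W$ is usually small.} Let $t=h/\sigma$, so that $6dt^2\le1$, and define
\[
S=\sum_jc_j\big(\gamma(X+ha_j)+\gamma(X-ha_j)-2\gamma(X)\big)\ge0 .
\]
Write $Z_j=\ip{a_j}Z$. Shifting the Gaussian density gives
\[
\E S=2\sum_jc_j\,\E\big[\gamma(X)\big(\exp(-t^2/2)\cosh(tZ_j)-1\big)\big].
\]
By the generating function of the Hermite polynomials, $\exp(-t^2/2)\cosh(tZ_j)-1=\frac{t^2}2(Z_j^2-1)+R_j$, where $\E R_j^2=\sum_{k\ge2}t^{4k}/(2k)!\le t^8$. We have $\sum_jc_j(Z_j^2-1)=\norm Z^2-d$ and $\E\gamma(X)^2\le9m^2$. So the Cauchy--Schwarz inequality yields
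\[
\E S\le t^2\,\E\big[\gamma(X)(\norm Z^2-d)\big]+6dt^4m .
\]
The expectation on the right is the derivative at $\lambda=1$ of the convex function $\lambda\mapsto\E\gamma(\lambda X)$. It is at most $\E\gamma(2X)-\E\gamma(X)$, which is at most $m$ by (\ref{eq:gauge}). Thus $\E S\le2t^2m$.

By Step 2, whenever $W$ is computed it is at most $W'=(2S+16\delta d\,\gamma(X))/h$, and
\[
\E W'\le m\Big(\frac{4h}{\sigma^2}+\frac{16\delta d}h\Big)=2^{-11}m .
\]
Markov's inequality gives $\mathbb P(W'\ge m/16)\le1/128$ and $\mathbb P(\norm X>1/16)\le1/256$. With (\ref{eq:large}), each trial is accepted with probability at least $1/64$. A trial evaluates $\gamma$ at no more than $2N+1$ points, which proves the query bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cert}}

\begin{proof}
Run Loop II for $\lfloor100\,d\log(4dLD/\epsilon)\rfloor+1$ iterations, with \textsc{Search} replaced by the procedure of Lemma \ref{lem:cert} for $\epsilon'=\epsilon/4$. Output the recorded point with the smallest observed value.

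Consider any realization on which this algorithm halts. If no recorded point were $(\epsilon/2)$-suboptimal, every cut would keep the set $\X_\epsilon$ from the proof of Proposition \ref{prop:two}, contradicting (\ref{eq:iters}). So the output has error at most $\epsilon/2+2\Delta\le\epsilon$.

There are $\fO(d\iota)$ iterations. In each of them $N=\fO(d\iota)$ and $\omega\le LD$, so the expected number of queries is $\fO(d^2\iota^2\log(d\iota))$.
\end{proof}

\end{document}
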